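\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hs}{\widehat{\Sigma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ent}{\operatorname{Ent}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Optimality of normal laws in approximate factor analysis}
\author{Claude}
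\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate factor analysis seeks the model $Y=HX+\eps$ closest in I-divergence to a given normal law, and the search is customarily confined to normal $X$ and $\eps$. We allow arbitrary laws. If the smallest divergence is below an absolute constant, the same for all dimensions and all numbers of factors, then the optimal models are exactly the optimal normal ones. This holds for every linear model with independent sources, without moment or identifiability assumptions. For large divergence the statement is false, already with three variables and one factor. There are even normal laws at divergence arbitrarily close to one from a non-normal factor model, and arbitrarily far from every normal model with the same number of factors.
\end{abstract}

\section{Introduction}

Factor analysis (FA) describes $n$ observed variables through the equation
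\begin{equation}\label{eq:fa}
Y=HX+\eps,
\end{equation}
in which $H$ is a fixed $n\times k$ matrix, and the factor vector $X$ and the $n$ components of the noise $\eps$ are mutually independent. Independence is the substance of the model. Normality of $X$ and $\eps$ is an additional assumption, convenient because it reduces everything to a covariance matrix $HH^\top+D$ with $D$ diagonal.

A given normal law seldom has the form~(\ref{eq:fa}) exactly. \citet{fs} therefore look for the normal FA model closest to it in I-divergence. They prove that a best model exists and derive an alternating minimization algorithm to search for it. Their formulation leaves a prior question open: should the approximating model be normal at all? When the fit is exact the answer is yes, by the decomposition theorem of \citet{cramer}. When it is not, non-normal factors or noise might absorb part of the misfit. The normal discrepancy would then overstate the distance from~(\ref{eq:fa}). Moreover, likelihood methods that estimate the laws of the latent variables, in the manner of \citet{attias}, would be drawn to non-normal structure in perfectly normal data.

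We show that the answer depends on the size of the misfit. Below an absolute threshold, which involves neither $n$ nor $k$ nor the given covariance, non-normal laws gain \emph{exactly} nothing. The covariance approximation problem then solves the distribution-free one. For large misfit non-normal laws can do strictly better, for every $1\le k\le n-2$. The gain can be unbounded as soon as the divergence exceeds one.

Section~\ref{sec:model} places~(\ref{eq:fa}) in a general class of linear models, and Section~\ref{sec:problem} states the problems and the results. In Section~\ref{sec:lift} we pass to two independent copies of the model, where independence of the sources becomes an inequality for quadratic forms. Section~\ref{sec:main} turns this inequality into the optimality theorem, and Section~\ref{sec:large} contains the counterexamples. The relation with other extremal properties of normal laws is discussed in Section~\ref{sec:comparison}. Moment bounds and the proofs of two technical lemmas are in the Appendix.

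\section{The model}\label{sec:model}

Let $V_1,\dots,V_m$ be linear subspaces of $\R^n$. We denote by $\cq$ the set of laws of
\begin{equation}\label{eq:sum}
Y=\mu+U_1+\dots+U_m,
\end{equation}
where $\mu\in\R^n$ is deterministic, the sources $U_i$ are independent, and $U_i$ takes its values in $V_i$. The sources need not have densities or moments. Normal sources produce the covariance matrices in
\[
\cc=\{\Sigma_1+\dots+\Sigma_m:\ \Sigma_i\ge0,\ \operatorname{range}\Sigma_i\subset V_i\}.
\]
This is a convex cone. It is closed, because the terms of a bounded sum of nonnegative definite matrices are bounded.

For a given $H$, model~(\ref{eq:fa}) is the case in which the subspaces are the $n$ coordinate axes and the range of $H$. Then $\cc$ consists of the matrices $HPH^\top+D$, with $P\ge0$ and $D\ge0$ diagonal. We write $\mathcal F_k$ for the set of all laws of the form~(\ref{eq:fa}), with $H\in\R^{n\times k}$ and the laws of $X$ and of the $\eps_i$ arbitrary.

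Other choices of the $V_i$ give factor models with independent factors, variance component models, and linear structural equation models with independent errors, with or without latent variables.

\section{Problem statement}\label{sec:problem}

Throughout, $\hs>0$ is a given $n\times n$ matrix and $\pp=\cn(0,\hs)$. The I-divergence $\ii(\pp||\qq)$ is $\ee_\pp\log(\dd\pp/\dd\qq)$ if $\pp\ll\qq$, and $+\infty$ otherwise. For $\qq=\cn(0,\Sigma)$ with $\Sigma>0$ it equals
\begin{equation}\label{eq:div}
\ii(\hs||\Sigma)=\frac12\sum_{j=1}^n(\lambda_j-1-\log\lambda_j),
\end{equation}
where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1}\hs$. We also use the Hellinger distance $\tau$, normalized by $\tau(\pp,\qq)^2=\int(\sqrt{\dd\pp}-\sqrt{\dd\qq})^2$. Recall that $\tau(\pp,\qq)^2\le\ii(\pp||\qq)$.

The problem studied by \citet{fs} is the following.

\begin{problem}\label{pr:normal}
Find $G_k(\hs)=\min\ii(\hs||HH^\top+D)$, over $H\in\R^{n\times k}$ and diagonal $D\ge0$.
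\end{problem}

The minimum is attained, by their Proposition~3.2. Dropping normality of the approximating model gives

\begin{problem}\label{pr:free}
Find $J_k(\hs)=\inf_{\qq\in\mathcal F_k}\ii(\pp||\qq)$.
\end{problem}

Clearly $J_k\le G_k$. Equality holds for $k=0$, since the best product law is the product of the marginals. It also holds for $k\ge n-1$, where both values are zero. Our main result concerns the general model~(\ref{eq:sum}).

\begin{theorem}\label{thm:main}
There is an absolute constant $\delta>0$ such that the following holds for all $n$, $m$, $V_1,\dots,V_m$ and $\hs>0$. Suppose that $\inf_{\qq\in\cq}\ii(\pp||\qq)<\delta$. Then $\ii(\hs||\,\cdot\,)$ attains its minimum over $\cc$ at some $\Sigma^*>0$, and, with $\qq^*=\cn(0,\Sigma^*)$,
\begin{equation}\label{eq:main}
\ii(\pp||\qq)\ \ge\ \ii(\pp||\qq^*)+\tau(\qq,\qq^*)^{5/2}
\end{equation}
for every $\qq\in\cq$ with $\ii(\pp||\qq)<\delta$. In particular, the normal law $\qq^*$ is the unique minimizer of $\ii(\pp||\,\cdot\,)$ over $\cq$.
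\end{theorem}

Inequality~(\ref{eq:main}) is a substitute for the Pythagorean rule on the set $\cq$, which is in general not convex. Since $\delta$ does not depend on the subspaces, one can also minimize over any family of them. For FA this gives

\begin{corollary}\label{cor:fa}
If $J_k(\hs)<\delta$, and in particular if $G_k(\hs)<\delta$, then
\[
J_k(\hs)=G_k(\hs).
\]
The minimizers in Problem~\ref{pr:free} are exactly the laws $\cn(0,HH^\top+D)$ that solve Problem~\ref{pr:normal}. Any $\qq\in\mathcal F_k$ with $\ii(\pp||\qq)=G_k(\hs)+x<\delta$ lies within Hellinger distance $x^{2/5}$ of a normal law in $\mathcal F_k$ that fits at least as well.
\end{corollary}

\begin{proof}
Let $\qq\in\mathcal F_k$ have loading matrix $H$ and satisfy $\ii(\pp||\qq)<\delta$. Apply Theorem~\ref{thm:main} to the coordinate axes and the range of $H$. The matrix $\Sigma^*=(HP^{1/2})(HP^{1/2})^\top+D$ is admissible in Problem~\ref{pr:normal}, so $\ii(\pp||\qq^*)\ge G_k(\hs)$. All assertions now follow from~(\ref{eq:main}).
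\end{proof}

A restriction on the size of the divergence cannot be avoided.

\begin{theorem}\label{thm:large}
\mbox{}
\begin{itemize}
\item[(a)] Let $1\le k\le n-2$. There are a constant $C_k$ and matrices $\hs_b>0$ of size $n$, for $b=2,3,\dots$, such that
\[
J_k(\hs_b)\le\log b+C_k,\qquad G_k(\hs_b)\ge(k+1)\log b-2.
\]
\item[(b)] For all $x>1$ and $x'<\infty$ there are $n$ and $\hs>0$ of size $n$ such that $J_{n-2}(\hs)<x$ and $G_{n-2}(\hs)>x'$.
\end{itemize}
\end{theorem}

\begin{remark}
The best constant $\delta$ thus lies in $(0,1]$. We do not determine it. Our proof is effective, but the value it yields is very small.
\end{remark}

\begin{remark}
Up to a constant, $-\ii(\pp||\qq)$ is the expected log likelihood of $\qq$ for data drawn from $\pp$. Problem~\ref{pr:free} is therefore the population version of maximum likelihood when the latent laws are estimated together with $H$. The robustness results of \citet{aa} and \citet{bs} address the opposite situation, in which the normal likelihood is applied to non-normal data that satisfy the model.
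\end{remark}

\section{Lifted version of the problem}\label{sec:lift}

We fix $p=30$. The letter $C$ denotes absolute constants, which may change from line to line. ``Large'' and ``small'' refer to absolute thresholds. The norm of a matrix is $\|M\|=(\tr M^\top M)^{1/2}$.

\subsection{Two copies of the model}

For $y,y'\in\R^n$ put $y^\pm=(y\pm y')/\sqrt2$. Let $Y,Y'$ be independent with law $\qq\in\cq$. We will see that, given $Y^+$, the vector $Y^-$ is a mixture of sums with random signs and with terms in the $V_i$. A quadratic form that is nonpositive on each $V_i$ has nonpositive mean on every such sum. Since $\qq$ need not have moments, the form must be clipped. For a parameter $W\ge1$ and a level $T>0$ define
\[
\psi_T(x)=\max\{-WT,\min\{x,T\}\}.
\]

\begin{lemma}\label{lem:clip}
Let $\zeta$ be a polynomial of degree at most two in finitely many independent uniform signs, with $\ee\zeta\le0$. If $W$ is large, then $\ee\psi_T(\zeta)\le CTW^{-p}$ for every $T>0$.
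\end{lemma}

\begin{proof}
See Appendix~\ref{app:tech}.
\end{proof}

\begin{proposition}\label{prop:swap}
Let $M$ be symmetric, with $x^\top Mx\le0$ for all $x\in V_1\cup\dots\cup V_m$. Let $T>0$ and $\varphi\ge0$ be measurable functions on $\R^n$ with $T\varphi$ bounded. If $W$ is large and $Y,Y'$ are independent with law $\qq\in\cq$, then
\[
\ee\Big[\psi_{T(Y^+)}\big((Y^-)^\top MY^-\big)\,\varphi(Y^+)\Big]\le CW^{-p}\sup(T\varphi).
\]
\end{proposition}

\begin{proof}
Let $U_i$ and $U_i'$ be the sources of $Y$ and $Y'$, and let $s_1,\dots,s_m$ be uniform signs independent of each other and of the sources. Exchange $U_i$ and $U_i'$ whenever $s_i=-1$. This preserves the joint law of the sources and leaves $Y^+$ unchanged. It turns $Y^-$ into $\sum_is_iU_i^-$, where $U_i^-=(U_i-U_i')/\sqrt2\in V_i$. Conditionally on the sources, the quadratic form of this sum is a polynomial of degree two in the signs, with mean $\sum_i(U_i^-)^\top MU_i^-\le0$. Apply Lemma~\ref{lem:clip} conditionally.
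\end{proof}

\subsection{Reduction to a small residual}

Invertible linear changes of coordinates preserve $\ii$ and $\tau$, and map models of type~(\ref{eq:sum}) to models of the same type. We use them freely. A first consequence of Proposition~\ref{prop:swap} is that a good fit by any law in $\cq$ implies a good normal fit, uniformly in the dimension.

\begin{proposition}\label{prop:reduce}
Let $\delta$ be small and suppose that $\ii(\pp||\qq)<\delta$ for some $\qq\in\cq$. Then $\ii(\hs||\,\cdot\,)$ attains its minimum over $\cc$ at some $\Sigma^*>0$, and $\ii(\hs||\Sigma^*)\le C\delta^{1/3}$. In coordinates in which $\Sigma^*=I$, the residual $R=\hs-I$ satisfies $\|R\|\le C\delta^{1/6}$ and
\begin{equation}\label{eq:kkt}
\tr R=0,\qquad x^\top Rx\le0\quad\text{for all }x\in V_1\cup\dots\cup V_m.
\end{equation}
\end{proposition}

\begin{proof}
Start with coordinates in which $\hs=I$. Let $\Sigma_0$ be the point of $\cc$ nearest to $I$ in the norm $\|\cdot\|$, and let $d=\|I-\Sigma_0\|$. We claim that $d\le C\delta^{1/6}$.

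Assume $d>0$ and put $M=(I-\Sigma_0)/d$. Since $\cc$ is a closed convex cone, $\tr(M\Sigma)\le0$ for all $\Sigma\in\cc$, with equality for $\Sigma=\Sigma_0$. Hence $M$ is nonpositive on each $V_i$, and $\tr M=d$. Consider the statistic $\psi_W((Y^-)^\top MY^-)$, which is bounded by $W^2$.

Under $\qq\otimes\qq$ its mean is at most $C/W$, by Proposition~\ref{prop:swap}. Under $\pp\otimes\pp$ the quadratic form equals $d+\zeta$, where $\ee\zeta=0$ and $\ee\zeta^2=2$. Since $\psi_W$ is nondecreasing and $\psi_W(x)\ge x-(x-W)_+$, the mean of the statistic is then at least
\[
\min\{d,1\}-\ee(\zeta+1-W)_+\ge\min\{d,1\}-\frac2{W-1}.
\]
By Pinsker's inequality, the $L^1$ distance between the two product laws is at most $3\sqrt\delta$. Therefore $\min\{d,1\}\le C/W+3W^2\sqrt\delta$, and $W=\delta^{-1/6}$ proves the claim.

For $d\le\frac12$, formula~(\ref{eq:div}) gives $\ii(I||\Sigma_0)\le d^2$. The sublevel sets of $\ii(\hs||\,\cdot\,)$ are compact sets of strictly positive matrices and $\cc$ is closed. Hence a minimizer $\Sigma^*$ exists, and its divergence is at most $d^2$.

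Now choose coordinates in which $\Sigma^*=I$. From~(\ref{eq:div}) and the inequality $r-\log(1+r)\ge\frac14\min\{r^2,1\}$ we get $\|R\|^2\le8d^2$ for small $d$. Finally, for $x\in V_i$ the cone $\cc$ contains $I+txx^\top$ for $t\ge0$, and it contains $(1+t)I$ for $t>-1$. The derivatives of the divergence along these two curves at $t=0$ are $-\frac12x^\top Rx$ and $-\frac12\tr R$. This proves~(\ref{eq:kkt}).
\end{proof}

\section{Optimality of the normal law}\label{sec:main}

In this section $\qq^*=\cn(0,I)$ and $\pp=\cn(0,I+R)$, where $R$ satisfies~(\ref{eq:kkt}) and $\rho=\|R\|$ is small. We write $\ee_*$ and $\|\cdot\|_r$ for the expectation and the $L^r$ norm under $\qq^*$ or $\qq^*\otimes\qq^*$. Under the latter law, $Y^+$ and $Y^-$ are independent and standard normal. Put
\[
\xi(z)=z^\top Rz,\qquad\sigma(z)=|Rz|,\qquad N(z)=1+|\xi(z)|+\sigma(z).
\]
For $0\le s\le2$, let $w_s$ be the density of $\cn(0,I+sR)$ with respect to $\qq^*$. Thus $w_1=\dd\pp/\dd\qq^*$.

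When $\qq^*$ is perturbed to $\qq$, the expected log likelihood changes by the linear term $\int w_1\,\dd(\qq-\qq^*)$ and by a negative term of second order. The idea is to show that, on $\cq$, the linear term is itself at most of second order, with a small coefficient.

\subsection{The exact kernel}

Define
\begin{equation}\label{eq:K}
\varphi_0=\frac12\int_0^2w_s\,\dd s,\qquad K(y,y')=\xi(y^-)\,\varphi_0(y^+).
\end{equation}
We also need the differential operator
\[
\ca\Phi(z)=\tr\big(R\nabla^2\Phi(z)\big)-2z^\top R\nabla\Phi(z)+\xi(z)\Phi(z).
\]

\begin{lemma}\label{lem:exact}
Let $\Phi$ be smooth, with $\Phi$ and its first two derivatives $O(e^{|z|^2/4})$. Fix $y\in\R^n$, let $Y'$ have law $\qq^*$ and put $Y^\pm=(y\pm Y')/\sqrt2$. Then
\begin{equation}\label{eq:parts}
\ee_*[\xi(Y^-)\Phi(Y^+)]=\ee_*[\ca\Phi(Y^+)].
\end{equation}
Moreover, $\ca w_s=2\partial_sw_s$ and
\begin{equation}\label{eq:marginal}
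\ee_*K(y,Y')=w_1(y)-1.
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be the standard normal density. Since $\tr R=0$, we have $q\,\ca\Phi=\tr(R\nabla^2(q\Phi))$. The density of $Y^+$ is proportional to $q(z)q(\sqrt2y-z)$, and $Y^-=\sqrt2y-Y^+$. Furthermore,
\[
\xi(\sqrt2y-z)\,q(\sqrt2y-z)=\tr\big(R\nabla_z^2\,q(\sqrt2y-z)\big).
\]
Two integrations by parts give~(\ref{eq:parts}).

The density $qw_s$ of $\cn(0,I+sR)$ satisfies $2\partial_s(qw_s)=\tr(R\nabla^2(qw_s))$. Hence $\ca w_s=2\partial_sw_s$ and $\ca\varphi_0=w_2-1$. If $Y^+$ and $Y^-$ are independent and centered normal, with covariances $I+2R$ and $I$, then $(Y^++Y^-)/\sqrt2$ has covariance $I+R$. In terms of densities this says that $\ee_*w_2((y+Y')/\sqrt2)=w_1(y)$, and~(\ref{eq:marginal}) follows.
\end{proof}

If $K$ were integrable, the argument of Proposition~\ref{prop:swap} would give $\int K\,\dd(\qq\otimes\qq)\le0$. By~(\ref{eq:marginal}) this reads
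\[
2\int w_1\,\dd(\qq-\qq^*)\le-\int K\,\dd(\qq-\qq^*)^{\otimes2},
\]
and $\|K\|_2\le C\rho$. This is a bound of the desired type. However, $K$ is unbounded and nothing is known about the tails of $\qq$.

\subsection{A bounded kernel}

We replace $K$ by a bounded kernel. The delicate point is to keep the analogue of $w_1$ in~(\ref{eq:marginal}) strictly positive at \emph{every} $y$. Otherwise $\qq$ could profit from placing a little mass where the truncation acts. The next lemma takes care of this.

\begin{lemma}\label{lem:weight}
If $\rho$ is small and $W$ is large, there is a smooth function $\varphi$, whose derivatives of order at most two grow at most polynomially, such that $0\le\varphi\le\varphi_0$ and
\[
N\varphi\le CW^2,\qquad 1+\ca\varphi\ge\tfrac12W^{-4},\qquad\|\varphi-\varphi_0\|_2\le CW^{-p}.
\]
The first two inequalities hold at every point of $\R^n$.
\end{lemma}

\begin{proof}
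See Appendix~\ref{app:tech}.
\end{proof}

With this $\varphi$, and with $T(z)=WN(z)$, define
\[
K_W(y,y')=\psi_{T(y^+)}\big(\xi(y^-)\big)\,\varphi(y^+),\qquad v(y)=1+\ee_*K_W(y,Y').
\]
The kernel $K_W$ is symmetric in $y$ and $y'$, and $|K_W|\le|K|$.

\begin{proposition}\label{prop:kernel}
If $\rho$ is small and $W$ is large, the following hold.
\begin{itemize}
\item[(a)] $|K_W|\le CW^4$ everywhere.
\item[(b)] $\int K_W\,\dd(\qq\otimes\qq)\le CW^{3-p}$ for every $\qq\in\cq$.
\item[(c)] $|\ee_*K_W|\le CW^{-p}$ and $\|v-w_1\|_2\le CW^{-p}$.
\item[(d)] $v\ge\frac14W^{-4}$ everywhere.
\item[(e)] $\ee_*\big[K_W(Y,Y')^2/(v(Y)v(Y'))\big]\le\frac1{16}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) We have $|\psi_T|\le WT$ and $T\varphi\le CW^3$.

(b) Apply Proposition~\ref{prop:swap} with $M=R$, as permitted by~(\ref{eq:kkt}).

(c) Since $T\ge W$,
\[
|K-K_W|\le|\xi(y^-)|\,(\varphi_0-\varphi)(y^+)+(|\xi(y^-)|-W)_+\,\varphi_0(y^+).
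\]
Use the independence of $Y^+$ and $Y^-$, Lemma~\ref{lem:weight}, the inequality $(x-W)_+\le x^{p+1}W^{-p}$ for $x\ge0$, and the bounds of Appendix~\ref{app:moments}. They give $\|K-K_W\|_2\le CW^{-p}$. Both claims follow, by $\ee_*K=0$ and~(\ref{eq:marginal}).

(d) Fix $y$ and let $Y^\pm=(y\pm Y')/\sqrt2$. Write $y^\top RY'=\zeta\,|Ry|$ with $\zeta$ standard normal. We have
\[
\xi(Y^-)=\xi(Y^+)-2y^\top RY',\qquad|Ry|\le\sqrt2\,\sigma(Y^+)+|RY'|.
\]
Hence $|\xi(Y^-)|\le\Gamma N(Y^+)$, where $\Gamma=1+3|\zeta|(1+|RY'|)$. By Appendix~\ref{app:moments}, $\ee_*\Gamma^{p+1}\le C$ uniformly in $y$. From $\psi_T(x)\ge x-(x-T)_+$ and $N\varphi\le CW^2$ we obtain
\[
K_W(y,Y')\ge\xi(Y^-)\varphi(Y^+)-CW^2(\Gamma-W)_+.
\]
Now~(\ref{eq:parts}) and Lemma~\ref{lem:weight} give
\[
v(y)\ge\ee_*[1+\ca\varphi(Y^+)]-CW^{2-p}\ge\tfrac12W^{-4}-CW^{2-p}\ge\tfrac14W^{-4}.
\]

(e) Let $B=\{v<w_1/2\}$. By (c),
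\[
\qq^*(B)\le2\ee_*\big[|v-w_1|/w_1\big]\le2\|v-w_1\|_2\,\|1/w_1\|_2\le CW^{-p}.
\]
By (a) and (d), the event that $Y$ or $Y'$ lies in $B$ contributes at most $CW^{16-p}$ to the expectation. Its complement contributes at most $4\ee_*[K^2/(w_1(Y)w_1(Y'))]$. This is at most $C\rho^2$, by H\"older's inequality and Appendix~\ref{app:moments}. The sum is at most $\frac1{16}$ for $\rho$ small and $W$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $\Sigma^*$ and the coordinates from Proposition~\ref{prop:reduce}. Let $\qq\in\cq$ satisfy $\ii(\pp||\qq)<\delta$, and put $\tau=\tau(\qq,\qq^*)$. We may assume $\tau>0$. By the triangle inequality and Proposition~\ref{prop:reduce}, both $\tau$ and $\rho$ are at most $C\delta^{1/6}$. So, for a small enough absolute $\delta$, Proposition~\ref{prop:kernel} applies with
\[
W=\tau^{-1/10}.
\]

Write $\qq=f\qq^*+\qq_s$, with $\qq_s$ singular with respect to $\qq^*$. Put $a=\sqrt f-1$ and $\nu=a^2\qq^*+\qq_s$. Then $\nu$ is a positive measure of mass $\tau^2$, we have $\|a\|_2\le\tau$, and
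\begin{equation}\label{eq:split}
\qq-\qq^*=2a\,\qq^*+\nu.
\end{equation}
Since $\log f\le2a$, Proposition~\ref{prop:kernel}(c) gives
\begin{equation}\label{eq:gain}
\ii(\pp||\qq^*)-\ii(\pp||\qq)=\ee_*[w_1\log f]\le2\ee_*[w_1a]\le2\ee_*[va]+CW^{-p}.
\end{equation}

To bound $\ee_*[va]$ we expand the integral in Proposition~\ref{prop:kernel}(b) around $\qq^*$. The symmetry of $K_W$, the equality $\int\dd(\qq-\qq^*)=0$ and part (c) yield
\begin{equation}\label{eq:expand}
2\int v\,\dd(\qq-\qq^*)+\int K_W\,\dd(\qq-\qq^*)^{\otimes2}\le CW^{3-p}.
\end{equation}
By~(\ref{eq:split}), the first term equals $4\ee_*[va]+2\int v\,\dd\nu$. In the second term, the parts that involve $\nu$ are at most $CW^4\tau^3$ in absolute value, by (a). For the remaining part, the Cauchy--Schwarz inequality and (e) give
\[
4\,\big|\ee_*[K_W(Y,Y')a(Y)a(Y')]\big|\le\ee_*[va^2]\le\int v\,\dd\nu.
\]
Thus~(\ref{eq:expand}) implies
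\[
2\ee_*[va]\le-\frac12\int v\,\dd\nu+C(W^4\tau^3+W^{3-p}).
\]
By (d), $\int v\,\dd\nu\ge\frac14W^{-4}\tau^2$. Inserting this in~(\ref{eq:gain}), with $W=\tau^{-1/10}$ and $p=30$, we find
\[
\ii(\pp||\qq)-\ii(\pp||\qq^*)\ge\tfrac18\tau^{2.4}-C(\tau^{2.6}+\tau^{2.7})\ge\tau^{5/2},
\]
provided that $\delta$ is small enough. This is~(\ref{eq:main}).

By hypothesis at least one such $\qq$ exists, so $\ii(\pp||\qq^*)<\delta$. Laws with divergence at least $\delta$ are therefore worse than $\qq^*$ as well, and $\qq^*$ is the unique minimizer.
\hfill$\square$

\section{Large divergence}\label{sec:large}

The examples of Theorem~\ref{thm:large} are normal laws under which $Y_1+\dots+Y_n$ is very small. Their inverse covariances have positive entries. By a theorem of Reiers{\o}l, see Theorem~2 in \citet{ning}, such laws have no exact model with fewer than $n-1$ factors. Independent normal noises cannot have a small sum unless all of them are small. Discrete noises, on the contrary, can cancel exactly with sizeable probability. The next lemma exploits this. We write $\ent$ for the Shannon entropy of a discrete variable.

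\begin{lemma}\label{lem:example}
Let $n\ge3$ and $0<h,\eta\le1$. Let $c\in\R^n$ satisfy $c_1=0$, $c_2=1$ and $|c_i|\le L$ for all $i$. Let $A$ be standard normal and $\bar A=h\lfloor A/h\rfloor$. Suppose that $\Lambda$ is an $\R^n$-valued function of $\bar A$, with finite second moment, such that
\[
\sum_i\Lambda_i=0,\qquad\sum_ic_i\Lambda_i=\bar A.
\]
Then there is $\hs>0$ of size $n$ with
\begin{align}
G_{n-2}(\hs)&\ge-\log\big(2\eta\sqrt{1+L^2}\big),\label{eq:lowG}\\
J_{n-2}(\hs)&\le\sum_i\ent(\Lambda_i)-\ent(\bar A)+3h+\frac{h^2}{2\eta^2}.\label{eq:upJ}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathbf 1$ be the vector of ones. Let the columns of $H\in\R^{n\times(n-2)}$ be an orthonormal basis of the orthogonal complement of $\mathbf 1$ and $c$. For $t\ge1$ define $\hs$ by
\[
\hs^{-1}=\eta^{-2}\mathbf 1\mathbf 1^\top+cc^\top+t^{-1}HH^\top.
\]
Under $\pp$, the variables $\mathbf 1^\top Y$, $c^\top Y$ and $H^\top Y$ are independent, with laws $\cn(0,\eta^2)$, $\cn(0,1)$ and $\cn(0,tI)$.

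\emph{Normal models.} Let $\Sigma=\widetilde H\widetilde H^\top+D$ be invertible, where $\widetilde H$ has $n-2$ columns and $D\ge0$ is diagonal. Then $\tr D>0$. The diagonal entries of $cc^\top+t^{-1}HH^\top$ are at most $1+L^2$. Hence the two largest eigenvalues of $D^{1/2}\hs^{-1}D^{1/2}$ satisfy
\[
\mu_1\ge\eta^{-2}\tr D,\qquad\mu_2\le(1+L^2)\tr D.
\]
They are also the two largest eigenvalues of $\hs^{-1/2}D\hs^{-1/2}$. The matrix $\hs^{-1/2}\Sigma\hs^{-1/2}$ exceeds the latter by a nonnegative matrix of rank at most $n-2$. By Weyl's inequalities its largest eigenvalue is at least $\mu_1$ and its smallest is at most $\mu_2$. So the extreme eigenvalues $\lambda'\le\lambda''$ of $\Sigma^{-1}\hs$ satisfy $\lambda''/\lambda'\ge\eta^{-2}/(1+L^2)$. Keeping only these two terms in~(\ref{eq:div}), we get
\[
\ii(\hs||\Sigma)\ge\frac{\lambda'+\lambda''}2-1-\log\sqrt{\lambda'\lambda''}\ge\log\frac{\lambda'+\lambda''}{2\sqrt{\lambda'\lambda''}}\ge\log\Big(\frac12\sqrt{\lambda''/\lambda'}\Big).
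\]
This proves~(\ref{eq:lowG}).

\emph{A non-normal model.} Let $e_1,\dots,e_n$ be the coordinate vectors. Take $A_0\sim\cn(0,\eta^2)$ and $U\sim\cn(0,tI)$, independent of each other and of $A$. Put $\theta=A-\bar A\in[0,h)$ and
\[
Z=\Lambda+(A_0-\theta)e_1+\theta e_2,\qquad\widetilde X=U-H^\top Z.
\]
The vector $\widetilde Y=H\widetilde X+Z$ has $\mathbf 1^\top\widetilde Y=A_0$, $c^\top\widetilde Y=A$ and $H^\top\widetilde Y=U$. Its law is therefore $\pp$.

Next take mutually independent variables $\Lambda_i'\sim\Lambda_i$ for $i=1,\dots,n$, $A_0'\sim\cn(0,\eta^2)$, $X\sim\cn(0,tI)$, and $\theta'$ uniform on $[0,h)$. The vector $\eps=\Lambda'+A_0'e_1+\theta'e_2$ has independent components, so the law $\qq$ of $HX+\eps$ belongs to $\mathcal F_{n-2}$.

The laws $\pp$ and $\qq$ are the images, under one and the same map, of the laws of $(\Lambda,\theta,A_0-\theta,\widetilde X)$ and $(\Lambda',\theta',A_0',X)$. We bound $\ii(\pp||\qq)$ by the divergence between these two laws, and apply the chain rule in the order listed. There are four terms.
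\begin{itemize}
\item The first is $\sum_i\ent(\Lambda_i)-\ent(\bar A)$, because $\Lambda$ and $\bar A$ determine each other.
\item The second is at most $\ee(h|A|+h^2/2)\le2h$. Indeed, on the cell containing $A$ the standard normal density is at least $e^{-h|A|-h^2/2}$ times its value at $A$.
\item The third is $\ee\theta^2/(2\eta^2)\le h^2/(2\eta^2)$.
\item The fourth is $\ee|H^\top Z|^2/(2t)$, which is at most $h$ for $t$ large enough.
\end{itemize}
Their sum gives~(\ref{eq:upJ}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
(a) It suffices to treat $n=k+2$. Indeed, appending independent standard normal variables does not increase $J_k$ and, by marginalization, does not decrease $G_k$.

Take $h=\eta=b^{-(k+1)}$, $L=1$ and $c_j=b^{2-j}$ for $2\le j\le n$. Expand in base $b$,
\[
\bar A=\sum_{j=2}^nd_jb^{1-j},\qquad d_2\in\mathbb Z,\quad d_3,\dots,d_n\in\{0,\dots,b-1\}.
\]
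Put $\Lambda_j=d_j/b$ for $j\ge2$ and $\Lambda_1=-\sum_{j\ge2}\Lambda_j$. Each $b\Lambda_i$ is integer valued, with mean absolute value at most $x=(k+2)b$. Comparison with the law proportional to $e^{-|j|/x}$ on $\mathbb Z$ gives $\ent(\Lambda_i)\le1+\log(3x)$. Each value of $\bar A$ has probability at most $h$, so $\ent(\bar A)\ge(k+1)\log b$. Lemma~\ref{lem:example} now yields both bounds.

(b) Take $h=\eta^2$ and $L=\eta^{-1/2}$, and let $\eta\to0$. Let $c_3,\dots,c_n$ list the points of $h\mathbb Z\cap[-L,L]$. If $\bar A=c_i$ with $i\ge3$, put $\Lambda=e_i-e_1$. If $|\bar A|>L$, put $\Lambda=\bar A(e_2-e_1)$.

For $i\ge3$, $\Lambda_i$ is a Bernoulli variable with parameter $\pi_i=\operatorname{Prob}(\bar A=c_i)$, so $\ent(\Lambda_i)\le\pi_i\log(1/\pi_i)+\pi_i$. Therefore
\[
\sum_{i\ge3}\ent(\Lambda_i)\le\ent(\bar A)+1.
\]
The variable $\Lambda_1$ is a function of $\Lambda_2=\bar A\,1_{\{|\bar A|>L\}}$. Bounding the probability of each cell from below by $h$ times the minimum of the density on it, we obtain
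\[
\ent(\Lambda_1)\le\ent(\Lambda_2)\le C\,\ee\big[(1+\log(1/h)+A^2)\,1_{\{|A|>L-1\}}\big]\to0.
\]
Thus the right side of~(\ref{eq:upJ}) is at most $1+o(1)$, while that of~(\ref{eq:lowG}) tends to infinity.
\end{proof}

\section{Comparison with other extremal properties}\label{sec:comparison}

With the arguments of the divergence reversed, the problem is elementary. By the maximum entropy principle, $\ii(\qq||\pp)$ does not increase when the sources are replaced by normal ones with the same means and covariances. Theorem~\ref{thm:large} shows that no such unconditional argument exists for the order $\ii(\pp||\qq)$, which is the one relevant to likelihood.

The passage from $(Y,Y')$ to $(Y^+,Y^-)$ is a classical device for proving optimality of normal laws, see \citet{lieb} and \citet{gn}. Those proofs rest on a tensorization inequality, which we do not have. We use instead a constraint on the regression of a quadratic statistic on a linear one. Constraints of this type are familiar from characterization theory, see \citet{klr}, and the exchange argument of Proposition~\ref{prop:swap} is the usual symmetrization. What is needed in addition is the kernel~(\ref{eq:K}), whose marginal is the likelihood ratio, and a truncation of it that preserves positivity.

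It would be natural to try to deduce Theorem~\ref{thm:main} from a stable form of Cram\'er's theorem. However, a sum can be close to normal in entropic distance while its terms are not, see \citet{bcg}. Our proof never estimates an individual source. This is also why it needs no identifiability condition.

Finally, the use of discrete variables in Section~\ref{sec:large} is borrowed from interference alignment in information theory, see \citet{motahari}.

\appendix

\section{Moment bounds}\label{app:moments}

Let $\zeta$ be a polynomial of degree at most two in independent uniform signs. Bonami's inequality, Theorem~9.21 in \citet{od}, states that
\begin{equation}\label{eq:bonami}
(\ee|\zeta|^r)^{1/r}\le(r-1)(\ee\zeta^2)^{1/2},\qquad r\ge2.
\end{equation}
By the central limit theorem it also holds for polynomials of degree at most two in independent standard normal variables. In the setting of Section~\ref{sec:main} we have $\ee_*\xi^2=2\rho^2$ and $\ee_*\sigma^4\le3\rho^4$. Hence
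\[
\|\xi\|_r\le C\rho,\qquad\|\sigma\|_r\le C\rho\qquad(2\le r\le4p).
\]
Let $r_1,\dots,r_n$ be the eigenvalues of $R$. For $|t|\le4p$, $0\le s\le2$ and $\rho$ small, a normal integral gives
\[
\log\ee_*w_s^t=\frac12\sum_j\Big[(1-t)\log(1+sr_j)-\log\big(1+(1-t)sr_j\big)\Big].
\]
The linear terms cancel, so the sum is at most $C\rho^2$. Consequently $\ee_*w_s^t\le C$ for these $s$ and $t$, and $\|\varphi_0\|_{4p}\le C$.

\section{Proof of the technical results}\label{app:tech}

\noindent{\sc Proof of Lemma~\ref{lem:clip}.} \emph{Clipping a quadratic polynomial.}
Since $\psi_T$ is nondecreasing, we may assume $\ee\zeta=0$. Let $s^2=\ee\zeta^2$.

Suppose first that $s\le\sqrt W\,T$. From $\psi_T(x)\le x+(-x-WT)_+$ and~(\ref{eq:bonami}),
\[
\ee\psi_T(\zeta)\le\frac{\ee|\zeta|^{2p+2}}{(WT)^{2p+1}}\le CTW^{-p}.
\]

Suppose next that $s>\sqrt W\,T$. H\"older's inequality and~(\ref{eq:bonami}) give $\ee|\zeta|\ge s^3/(\ee\zeta^4)^{1/2}\ge s/9$. The negative part of $\zeta$ therefore has mean at least $s/18$. By the Paley--Zygmund inequality, $\zeta\le-s/36$ with probability at least $1/1296$. On this event $\psi_T(\zeta)\le-\sqrt W\,T/36$, and always $\psi_T\le T$. Hence $\ee\psi_T(\zeta)\le0$ for $W$ large.
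\hfill$\square$

\medskip
\noindent{\sc Proof of Lemma~\ref{lem:weight}.} \emph{Truncation of $\varphi_0$.}
We omit the argument $z$. For $0\le s\le2$ put
\[
M_s=sR(I+sR)^{-1},\qquad g_s=\tfrac12z^\top M_sz,\qquad u_s=z^\top RM_sz,
\]
and $l_s=\log w_s=g_s-\frac12\log\det(I+sR)$. Since $\tr R=0$, we have $0\le l_s-g_s\le2\rho^2$. The identities $M_s=sR-sRM_s$ and $\partial_sM_s=R(I+sR)^{-2}$ give, for small $\rho$,
\begin{equation}\label{eq:basic}
g_s=\frac s2(\xi-u_s),\qquad u_0=0,\qquad\frac{\sigma^2}2\le\partial_su_s\le2\sigma^2,\qquad|M_sz|\le2s\sigma.
\end{equation}

\medskip
\emph{Step 1: an integral bound.} We show that
\begin{equation}\label{eq:integral}
\int_0^2e^{-|l_s|}\,\dd s\le\frac CN.
\end{equation}
Choose $s_0\in[0,2]$ minimizing $|\xi-u_s|$, and let $d_s=\min\{s,|s-s_0|\}$. Since $u_s$ is monotone,
\[
|\xi-u_s|\ge|u_s-u_{s_0}|\ge\tfrac12\sigma^2|s-s_0|.
\]
It follows that $|g_s|\ge\frac14\sigma^2d_s^2\ge\sigma d_s-1$. Using $u_s\le2\sigma^2s$, it also follows that
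\[
d_s|\xi|\le s|\xi-u_s|+2\sigma^2s|s-s_0|\le5s|\xi-u_s|=10|g_s|.
\]
Averaging the two lower bounds for $|g_s|$ and using $d_s\le2$, we get $|l_s|\ge d_sN/20-2$. Integration gives~(\ref{eq:integral}).

\medskip
\emph{Step 2: removing the large values.} Define
\[
\pi(l)=\frac{e^{pl}}{W^p+e^{pl}},\qquad F(l)=e^l(1-\pi(l)),\qquad\varphi_1=\frac12\int_0^2F(l_s)\,\dd s.
\]
Considering separately $l\le\log W$ and $l>\log W$, one sees that $F(l)\le W^2e^{-|l|}$. Also $F'=(1-p\pi)F$. The function $\Psi=F-F'=p\pi F$ is positive and satisfies $|\Psi'|\le(p+1)\Psi$. By~(\ref{eq:integral}) and~(\ref{eq:basic}),
\begin{equation}\label{eq:phi1}
\varphi_1\le CW^2/N,\qquad|\nabla\varphi_1|\le C\sigma\varphi_1.
\end{equation}

Put $\alpha_s=\tr(RM_s)-2u_s$ and $\beta_s=z^\top M_sRM_sz$. Since $\nabla l_s=M_sz$, the chain rule gives
\[
\ca[F(l_s)]=F(l_s)\,\xi+F'(l_s)\,\alpha_s+F''(l_s)\,\beta_s.
\]
The same formula with the exponential in place of $F$, together with $\ca w_s=2\partial_sw_s$, shows that $\xi+\alpha_s+\beta_s=2\partial_sl_s$. Therefore
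\begin{equation}\label{eq:defect}
\ca[F(l_s)]=2\partial_s[F(l_s)]+E_s,\qquad E_s=\Psi(l_s)\,\xi-\Psi'(l_s)\,\beta_s.
\end{equation}
From~(\ref{eq:basic}),
\begin{equation}\label{eq:beta}
|\beta_s|\le4\rho s^2\sigma^2\le8\rho su_s=8\rho(s\xi-2g_s).
\end{equation}

If $l_s\ge1$, then $g_s>0$, so $\xi>0$ and $|\beta_s|\le16\rho\xi$. In this case $E_s\ge0$, provided that $16(p+1)\rho\le1$.

If $l_s<1$, we use $\Psi(l)\le pW^{-p}e^{(p+1)l}$ and, from~(\ref{eq:beta}), $|\beta_s|\le C(1+|\xi|+|l_s|)$. They give $|E_s|\le CW^{-p}Ne^{-|l_s|}$.

Now integrate~(\ref{eq:defect}) over $s$. Using~(\ref{eq:integral}), $l_0=0$ and $F(0)\le1$, we obtain
\begin{equation}\label{eq:almost}
1+\ca\varphi_1\ge F(l_2)-CW^{-p}.
\end{equation}

\medskip
\emph{Step 3: strict positivity.} Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ for $|l|\le\log W-1$ and to $0$ for $|l|\ge\log W$, with $|\chi'|,|\chi''|\le C$. Put
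\[
\omega=1-W^{-4}+W^{-4}\chi(l_2),\qquad\varphi=\omega\varphi_1.
\]
By the product rule,
\[
1+\ca\varphi=(1-\omega)+\omega(1+\ca\varphi_1)+W^{-4}\mathcal R,
\]
where
\[
\mathcal R=2\chi'(l_2)\,(\nabla\varphi_1)^\top RM_2z+\varphi_1\big(\chi'(l_2)\,\alpha_2+\chi''(l_2)\,\beta_2\big).
\]

Where $|l_2|\ge\log W$, we have $\mathcal R=0$ and $1-\omega=W^{-4}$. There~(\ref{eq:almost}) gives $1+\ca\varphi\ge W^{-4}-CW^{-p}$.

Where $|l_2|<\log W$, we have $F(l_2)\ge1/(2W)$. Moreover, by~(\ref{eq:basic}),
\[
\sigma^2\le u_2=\xi-g_2\le|\xi|+\log W+1.
\]
Hence, by~(\ref{eq:phi1}), $|\mathcal R|\le C\varphi_1(1+\sigma^2)\le CW^2\log W$. Since $\omega\ge\frac12$, it follows that
\[
1+\ca\varphi\ge\frac1{4W}-CW^{-p}-CW^{-2}\log W.
\]
In both regions $1+\ca\varphi\ge\frac12W^{-4}$ for $W$ large.

\medskip
\emph{Step 4: the remaining properties.} Clearly $0\le\varphi\le\varphi_1\le\varphi_0$, and $N\varphi\le CW^2$ by~(\ref{eq:phi1}). For fixed $W$, the functions $F$ and $\chi$ and their first two derivatives are bounded, so the derivatives of $\varphi$ of order at most two grow at most polynomially. Finally,
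\[
\varphi_0-\varphi_1\le\frac{W^{-p}}2\int_0^2w_s^{p+1}\,\dd s,
\]
and
\[
\varphi_1-\varphi\le\varphi_0\,1_{\{|l_2|>\log W-1\}}\le(e/W)^p\,\varphi_0\,(w_2^p+w_2^{-p}).
\]
The bounds of Appendix~\ref{app:moments} then give $\|\varphi-\varphi_0\|_2\le CW^{-p}$.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem[Anderson and Amemiya(1988)]{aa}
Anderson, T.~W. and Amemiya, Y. (1988).
The asymptotic normal distribution of estimators in factor analysis under general conditions.
\emph{Ann. Statist.} \textbf{16}, 759--771.

\bibitem[Attias(1999)]{attias}
Attias, H. (1999).
Independent factor analysis.
\emph{Neural Comput.} \textbf{11}, 803--851.

\bibitem[Bobkov et~al.(2012)]{bcg}
Bobkov, S.~G., Chistyakov, G.~P. and G\"otze, F. (2012).
Entropic instability of Cramer's characterization of the normal law.
In \emph{Selected Works of Willem van Zwet}. Springer, New York.

\bibitem[Browne and Shapiro(1988)]{bs}
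Browne, M.~W. and Shapiro, A. (1988).
Robustness of normal theory methods in the analysis of linear latent variate models.
\emph{British J. Math. Statist. Psych.} \textbf{41}, 193--208.

\bibitem[Cram\'er(1936)]{cramer}
Cram\'er, H. (1936).
\"Uber eine Eigenschaft der normalen Verteilungsfunktion.
\emph{Math. Z.} \textbf{41}, 405--414.

\bibitem[Finesso and Spreij(2008)]{fs}
Finesso, L. and Spreij, P. (2008).
Approximate factor analysis model building via alternating I-divergence minimization.
arXiv:0812.1804.

\bibitem[Geng and Nair(2014)]{gn}
Geng, Y. and Nair, C. (2014).
The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages.
\emph{IEEE Trans. Inform. Theory} \textbf{60}, 2087--2104.

\bibitem[Kagan et~al.(1973)]{klr}
Kagan, A.~M., Linnik, Yu.~V. and Rao, C.~R. (1973).
\emph{Characterization Problems in Mathematical Statistics}. Wiley, New York.

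\bibitem[Lieb(1990)]{lieb}
Lieb, E.~H. (1990).
Gaussian kernels have only Gaussian maximizers.
\emph{Invent. Math.} \textbf{102}, 179--208.

\bibitem[Motahari et~al.(2014)]{motahari}
Motahari, A.~S., Oveis-Gharan, S., Maddah-Ali, M.-A. and Khandani, A.~K. (2014).
Real interference alignment: exploiting the potential of single antenna systems.
\emph{IEEE Trans. Inform. Theory} \textbf{60}, 4799--4810.

\bibitem[Ning et~al.(2013)]{ning}
Ning, L., Georgiou, T.~T., Tannenbaum, A. and Boyd, S.~P. (2013).
Linear models based on noisy data and the Frisch scheme.
arXiv:1304.3877.

\bibitem[O'Donnell(2014)]{od}
O'Donnell, R. (2014).
\emph{Analysis of Boolean Functions}. Cambridge University Press, New York.

\end{thebibliography}

\end{document}
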